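\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\textup{\textsc{Opt}}}
\newcommand{\del}{\textup{\textsc{Del}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{A Dichotomy for Combinatorial Delegation\\ to Many Symmetric Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{principal} delegates a stochastic search to $k$ \emph{agents}. She cannot pay them, and she can verify only the solutions that she accepts. Bechtel and Dughmi showed that if the agents are symmetric and one solution is accepted, then the loss from delegating vanishes as $k$ grows. We ask when this remains true if the principal accepts a set of solutions subject to a downward-closed constraint. We assume nonnegative additive utilities and independent elements with known finite-support distributions. Mechanisms may be randomized, and are evaluated at the principal's best Bayes--Nash equilibrium.

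For every minor-closed class of constraints, we prove that the fraction of first-best utility that can be guaranteed with $k$ symmetric agents converges either to $1$ or to exactly $1/2$. The limit is $1$ precisely when the class is $p$-extendible for some fixed $p$, as are matchings and intersections of boundedly many matroids. It is $1/2$ for knapsacks and for general downward-closed constraints. Only very valuable single solutions stand in the way of efficiency. Under \emph{any} downward-closed constraint, the principal loses at most an $O((\theta+1/k)^{1/8}\ln k)$ fraction, where $\theta$ is the expected value of the best single solution divided by the expected optimum.
\end{abstract}

\section{Introduction}

``Many hands make light work'' and ``too many cooks spoil the broth'' give opposite advice to a principal who is thinking of hiring more agents. For delegated search, Bechtel and Dughmi \cite{BD24} found support for the first proverb. A principal who needs one solution and has $k$ symmetric agents can secure a $1-O(\ln k/k)$ fraction of what she would get by searching herself. They asked whether multi-agent delegation extends to a principal who accepts several solutions under a constraint, and they suggested that their two notions of symmetry are cases of something more general.

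To see why the second proverb might now apply, imagine a committee scheduling a telescope for the coming year. Each research team privately knows which observations it could carry out, and cares only about having its own favorites scheduled. Observations compete for time and instruments, and a good schedule combines proposals from many teams. A team may conceal an excellent proposal because revealing it would push the committee toward a schedule with no room for the team's other work. When each team has far more proposals than there are teams, such conflicts are routine.

In this paper, we determine the limiting cost of these conflicts for every minor-closed class of constraints. There are only two possible answers.

\subsection{Overview of Our Models}

We extend the strategic model of \cite{HRS23,BD24}. Each agent privately samples an \emph{outcome} from each of his \emph{elements}. Elements are independent, with known finite-support distributions. An outcome names an \emph{item} and carries nonnegative utilities for the principal and for its owner. The principal accepts a set of outcomes whose items satisfy a downward-closed constraint, and utilities add up. As in \cite{BD24}, only accepted outcomes are verified.

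Our notion of symmetry is that the elements are \emph{dealt} (Definition~\ref{def:dealt}): they come in blocks of size at most $k$, and each block is handed to distinct random agents. This includes both the \emph{shuffled} and the \emph{agent-symmetric} models of \cite{BD24}. The \emph{delegation gap} is the worst-case ratio of the principal's best equilibrium utility to her first-best utility.

Unlike \cite{BD24}, we allow randomized mechanisms. Ours are exactly Bayesian incentive compatible. They use the full prior, including the agents' utilities, and we make no claim about their running time or their other equilibria.

\subsection{Overview of Our Results}

We prove the following for dealt instances. All hidden constants are absolute, so no bound depends on the number of elements or the size of the feasible sets.
\begin{enumerate}
\item \emph{Small outcomes can be delegated efficiently under any downward-closed constraint.} If the best single outcome is worth, in expectation, a $\theta$ fraction of the expected optimum, then the principal obtains a $1-O((\theta+1/k)^{1/8}\ln k)$ fraction of it (Theorem~\ref{thm:small}).
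\item \emph{One half is always attainable in the limit.} The gap for downward-closed constraints is at least $1/2-O(k^{-1/80}\ln k)$ (Theorem~\ref{thm:half}). For every $k$ it is at most $1/2$, already for knapsacks (Theorem~\ref{thm:upper}).
\item \emph{Extendible constraints can be delegated efficiently.} The gap for $p$-extendible constraints is $1-O(\ln(p\ln k)/\ln k)$ (Theorem~\ref{thm:ext}). These include matchings, packings of sets of size $p$, and intersections of $p$ matroids.
\end{enumerate}
Together they give our main result (Theorem~\ref{thm:main}). The gap of a minor-closed class tends to $1$ if the class is $p$-extendible for some $p$, and to $1/2$ otherwise. We have not optimized the rates, and for a single accepted outcome they are weaker than the rate in \cite{BD24}.

The main step is to show that any way of selecting outcomes that ignores ownership can be adjusted slightly so that it pays almost every agent a \emph{wage}. A wage consists of a fixed acceptance probability for each outcome, plus a fixed lump sum of utility. An agent who is paid a wage gains nothing by hiding or inventing outcomes. Wages are possible because one agent's elements carry only a $1/k$ share of the information about whether a given outcome is selected. This uses no structure of the constraint beyond downward closure.

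\subsection{Related Work}

Armstrong and Vickers \cite{AV10} introduced delegated project choice, and Kleinberg and Kleinberg \cite{KK18} began the study of its approximation ratio. Hajiaghayi et al.\ \cite{HRS23} introduced the multi-agent version, whose symmetric case was developed in \cite{BD24}. In all of these works, one outcome is accepted.

Combinatorial constraints have been studied for a single agent. For matroids, Bechtel and Dughmi \cite{BD21} obtained $1/4$, and Abdi et al.\ \cite{ABHMa} obtained $1/2$. For downward-closed constraints, Banihashem et al.\ \cite{BHKS25} gave a constant, which Abdi et al.\ \cite{ABHMb} raised to $29/70$. The latter also show that no rule for accepting or rejecting one agent's proposed set guarantees $0.48105$. These single-agent mechanisms have the advantage of ignoring the agent's utilities.

Packing without money is studied in the worst case in \cite{DG10,CGL11}. Closer in spirit is the work of Blum et al.\ \cite{BCH17}, who show that optimal matchings are nearly individually rational when vertices have random owners. They note that their approach does not seem to extend to incentive compatibility.

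We borrow several ideas. Replacing reports by surrogates with the right distribution is due to Hartline et al.\ \cite{HKM11} and Bei and Huang \cite{BH11}, who clear the market for surrogates with payments; we use rationing. Lump sums are related to the quotas of Jackson and Sonnenschein \cite{JS07} and to the lotteries with which Guo and Shmaya \cite{GS23} reward disclosure. Lemma~\ref{lem:priority} adapts a counting argument of Lovett et al.\ \cite{LWZ20}. Treating large and small values separately is standard; see \cite{ABHMb}.

\section{Model}

A \emph{constraint} is a nonempty downward-closed family $\F$ of subsets of a finite set of items.

\begin{definition}[Combinatorial Multi-Agent Delegation]
An instance has $k$ agents, a constraint $\F$, and a finite pool $E$ of elements. Element $e$ has an independent random outcome $V_e$ with finite support, and the supports are disjoint. Each outcome $\omega$ names at most one item and has utilities $x_\omega\ge0$ for the principal and $y_\omega\ge0$ for its owner. A set of outcomes is \emph{feasible} if they come from distinct elements and name distinct items that form a member of $\F$. An outcome that is infeasible by itself is \emph{void}, and we set its utilities to $0$.

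Agent $i$ holds a set $A_i$ of elements and observes his \emph{type} $t_i=V_{A_i}$, the set of their outcomes. The principal commits to a randomized map from the agents' signals to feasible sets. If the chosen set contains an outcome that was not observed, everyone gets $0$. Otherwise she gets its total $x$-value, and each agent gets the total $y$-value of his own outcomes in it.
\end{definition}

\begin{definition}[Dealt Instances]\label{def:dealt}
The pool is partitioned into \emph{blocks} of at most $k$ elements. Each block is assigned to the agents by a uniformly random injection, independently of the other blocks and of the outcomes. The resulting partition $(A_1,\dots,A_k)$ is the \emph{deal}. Each agent sees only his own part of it.
\end{definition}

All instances in this paper are dealt. The shuffled model has blocks of size one. In the agent-symmetric model, each block has $k$ elements with the same distribution of items and utilities, so all deals give the same game up to relabeling.

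Let $V$ be the set of all realized outcomes, and let $\opt$ be the largest $x$-value of a feasible subset of $V$. Let $\del$ be the supremum of the principal's expected utility over mechanisms and Bayes--Nash equilibria. The delegation gap of a class of constraints is the infimum of $\del/\E[\opt]$ over $k$-agent instances with a constraint in the class and $\E[\opt]>0$.

We identify sets of outcomes with indicator vectors. For a vector $w$, write $x(w)=\sum_\omega x_\omega w_\omega$, define $y(w)$ likewise, and let $w|_t$ be $w$ with its entries outside $t$ set to zero. In all lower bounds, $k\ge3$ and $\lambda=\ln k$. By enlarging hidden constants, we may assume in their proofs that $k$ exceeds any fixed constant.

\subsection{Mechanisms}

Fix a deal. In a \emph{direct} mechanism, each agent reports a type, and only reported outcomes are accepted. Its \emph{interim rule} $q_i(s)$ lists the acceptance probabilities of the outcomes in $s$ when agent $i$ reports $s$ and the others tell the truth. We call nonnegative vectors $q_i(s)$, each supported on $s$, \emph{truthful} if
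\begin{equation}\label{eq:ic}
y(q_i(t))\ge y(q_i(s)|_t)\qquad\text{for all $i$ and all types $s,t$ of agent $i$.}
\end{equation}
The right side bounds the utility of type $t$ from reporting $s$. So if a mechanism has a truthful interim rule, honesty is an equilibrium.

It suffices to design a truthful mechanism for each deal separately. The principal asks the agents which elements they hold, and rejects everything unless the answers form a possible deal. No agent can then gain by misreporting his elements on his own.

\begin{definition}[Selection Rule]
A \emph{selection rule} is a possibly randomized map from $V$ to a feasible set $S\subseteq V$ that ignores the deal. For a set $A$ of elements and $\omega\in V_A$, write
\[
\pi_\omega(V_A)=\Pr[\omega\in S\mid V_A],\qquad \bar\pi_\omega=\Pr[\omega\in S\mid\omega\in V].
\]
The vector $\pi(t)$ is zero outside $t$.
\end{definition}

\subsection{Inequalities}

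We use three lemmas, proved in the appendix. The first is a form of Shearer's inequality \cite{CGFS86}. Let $D(a,b)=a\ln(a/b)-a+b\ge0$.

\begin{lemma}[Entropy]\label{lem:ent}
Let $F\ge0$ be a function of independent variables $V_e$, with mean $m>0$, and let $H=\ln(\E[F^2]/m^2)$. Let $A$ be an independent random set containing each index with probability at most $\rho$, and put $F_A=\E[F\mid A,V_A]$. Then, for $0<\eps\le1$,
\[
\E[D(F_A,m)]\le\rho mH,\qquad \E|F_A-m|\le2m\sqrt{\rho H},\qquad \Pr[|F_A-m|>\eps m]\le\frac{9\rho H}{\eps^2}.
\]
If $F\le b$, then $H\le\ln(b/m)$.
\end{lemma}

\begin{lemma}[Moments]\label{lem:mom}
\textup{(a)} Suppose that independent sources each produce at most one outcome, and that outcomes have weights in $[0,b]$. The largest weight $Y$ of a feasible subset of the produced outcomes satisfies $\Var Y\le b\,\E[Y]$.

\textup{(b)} If $m=\E[\max_{\omega\in V}x_\omega]$ and $b\ge2m$, then the outcomes of $V$ with $x_\omega>b$ have expected total $x$-value at most $2m$.
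\end{lemma}

\begin{lemma}[Few Agents Hold Little]\label{lem:few}
Give the elements random weights in $[0,b]$, independent of the deal, with sum $W$. Let $X$ be any random set of agents with $\E|X|\le\Lambda$. The expected weight held by agents in $X$ is at most
$2\sqrt{\Lambda\,\E[W^2]/k}+b(\Lambda\lambda+1)$.
\end{lemma}

\section{Small Outcomes}

Fix a selection rule and a parameter $k^{-1/6}\le\eps\le1/100$. We first show that most types can be paid a wage. The wage is made up of a vector $v$, obtained by discarding a little of what the rule selects, and a tiny bonus $u$.

\begin{lemma}[Wages]\label{lem:wage}
Fix an agent $i$. For each deal, there are a set $\G$ of \emph{good} types, vectors $0\le v(t)\le\pi(t)$ for all types, and vectors $u(t)$ for good types, with the following properties. Probabilities include the randomness of the deal.
\begin{enumerate}[label=\textup{(\roman*)}]
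\item $\Pr[t_i\notin\G]=O(\lambda^3/(\eps^5k))$.
\item $\E[v_\omega(t_i)\mid\omega\in t_i]\ge(1-O(\eps))\bar\pi_\omega$ for every outcome $\omega$.
\item For good $t$, some random feasible subset of $t$ has marginals $(k/\eps)u(t)$.
\item With $w=v+u$, we have $y(w(t))\ge y(w(s)|_t)$ for all good $s$ and $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta=k^{-5}$ and $h=\lfloor\eps k/\lambda\rfloor$. Fix a team of $h$ agents that includes $i$, and let $B$ be the set of elements that the team holds. Write $A=A_i$ and $t=t_i$.

\medskip\noindent\emph{Step 1: Capping the team's estimates.}
Condition on $\omega\in t$, and let $P=\pi_\omega(V_B)$. We claim that
\begin{equation}\label{eq:jump}
\E\big[P\cdot\mathbf 1[P>8\bar\pi_\omega+\delta]\big]\le6\eps\bar\pi_\omega .
\end{equation}
This is trivial if $\bar\pi_\omega\in\{0,1\}$. Otherwise, every other element lies in $B$ with probability at most $h/k$, so Lemma~\ref{lem:ent} gives $\E[D(P,\bar\pi_\omega)]\le(\eps/\lambda)\bar\pi_\omega\ln(1/\bar\pi_\omega)$. On the event in \eqref{eq:jump}, the number $L=\ln(P/\bar\pi_\omega)$ is at least $2$, and $\ln(1/\bar\pi_\omega)\le L+5\lambda\le3\lambda L$. On that event we therefore have $D(P,\bar\pi_\omega)\ge PL/2\ge P\ln(1/\bar\pi_\omega)/(6\lambda)$, which proves the claim.

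For $\omega\in V_B$, put $z_\omega=\min\{\pi_\omega(V_B),\,8\bar\pi_\omega+\delta\}$ and $\bar z_\omega=\E[z_\omega\mid B,\ \omega\in V]\le\bar\pi_\omega$. For each $B$ with $\bar z_\omega<\bar\pi_\omega/2$, reset $z_\omega$ and $\bar z_\omega$ to zero. This at most doubles the loss $\bar\pi_\omega-\bar z_\omega$. Thus
\begin{equation}\label{eq:z}
z_\omega\le16\bar z_\omega+\delta,\qquad \E[\bar z_\omega\mid\omega\in t]\ge(1-12\eps)\bar\pi_\omega .
\end{equation}

From now on, condition on $B$ and consider only outcomes of its elements. The set $A$ takes at most one element from each block, independently across blocks, and contains each element of $B$ with probability $1/h$. For $\omega\in t$, define $\ell_\omega(t)=\E[z_\omega\mid t]$. Then $\ell(t)\le\pi(t)$ and $\E[\ell_\omega(t)\mid\omega\in t]=\bar z_\omega$.

\medskip\noindent\emph{Step 2: Bulk and special outcomes.}
The \emph{count} of a set of outcomes is the expected number of them in $t$. Let $\tau_0$ be the largest number such that $\{\omega:y_\omega\ge\tau_0\}$ has count at least $\lambda$, or $0$ if there is none. The outcomes with $y_\omega>\tau_0$ have count less than $\lambda$. Define
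\[
M(\tau)=\sum_{\omega:\ y_\omega\le\tau_0,\ y_\omega\bar z_\omega\le\tau}\Pr[\omega\in t]\,y_\omega\bar z_\omega .
\]
Let $\tau$ be the first of $\tau_0,\tau_0/2,\tau_0/4,\dots$ that satisfies $\tau\le\delta\tau_0+\eps^2M(\tau)/\lambda$, and write $M=M(\tau)$. The outcomes in this sum are \emph{bulk}, and the others are \emph{special}. Special outcomes have $y_\omega>0$, so they are not void.

There are $O(\lambda)$ earlier terms $\tau'$ in the sequence, and each has $M(\tau')<\lambda\tau'/\eps^2$. So the outcomes with $y_\omega\le\tau_0$ and $y_\omega\bar z_\omega\in(\tau'/2,\tau']$ have count at most $2\lambda/\eps^2$. It follows that the special outcomes have count $O(\lambda^2/\eps^2)$. By \eqref{eq:z}, every bulk outcome satisfies
\[
y_\omega z_\omega\le b:=17(\delta\tau_0+\eps^2M/\lambda).
\]

\medskip\noindent\emph{Step 3: Good types.}
Let $Y$ be the largest $y$-value of a feasible set of bulk outcomes in $V_B$, and let $R=\tau_0+\E[Y]$. Let $U(t)$ be the sum of $y_\omega\ell_\omega(t)$ over the bulk outcomes in $t$. Call $t$ good if:
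\begin{enumerate}[label=(\alph*)]
\item it has at most $k^2$ special outcomes, and those with $\bar z_\omega\ge\delta$ have $\ell_\omega(t)\ge(1-\eps)\bar z_\omega$;
\item $|U(t)-M|\le20\eps M+k\delta R$;
\item it has a feasible subset of $y$-value at least $R/(5k^2)$.
\end{enumerate}
To prove (i), we show that each condition fails with probability $O(\lambda^2/(\eps^4h))$.

If $\bar z_\omega\ge\delta$, then $z_\omega\le17\bar z_\omega$, and Lemma~\ref{lem:ent} with $\rho=1/h$ gives
\begin{equation}\label{eq:special}
\Pr[\ell_\omega(t)<(1-\eps)\bar z_\omega\mid\omega\in t]=O(1/(\eps^2h)).
\end{equation}
A union bound and Markov's inequality now handle (a). If $\tau_0=0$, then $U=M=R=0$, and (b) and (c) always hold. So suppose that $\tau_0>0$.

For (b), let $W$ be the sum of $y_\omega z_\omega$ over the bulk outcomes in $t$, and put $F=\E[W\mid V_B]$ and $G=\E[F\mid t]$. Then $U=\E[W\mid t]$ and $\E[F]=M$. Given $V_B$, the variable $W$ is a sum of independent terms in $[0,b]$, one per block. Since $\exp(a)\le1+a+a^2$ for $|a|\le1$,
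\[
\E\exp\Big(\pm\frac{\eps}{b}(W-F)-\frac{\eps^2}{b}F\Big)\le1 .
\]
By Jensen's inequality, the same holds with $(U,G)$ in place of $(W,F)$. So, except with probability $2/k$,
\begin{equation}\label{eq:UG}
|U-G|\le\eps G+b\lambda/\eps\le\eps G+17\eps M+17\lambda\delta R/\eps .
\end{equation}
Next, $F\le Y$, because $z\le\pi(V_B)$ and $\pi(V_B)$ is an average of feasible subsets of $V_B$. Lemma~\ref{lem:mom}(a) gives $\E[Y^2]\le R^2$. Hence Lemma~\ref{lem:ent} applies to $F+\delta R$ with $H\le\ln(4/\delta^2)=O(\lambda)$. It shows that $|G-M|\le\eps(M+\delta R)$, except with probability $O(\lambda/(\eps^2h))$. Together with \eqref{eq:UG}, this gives (b).

For (c), suppose first that $\E[Y]\le4k^2\tau_0$. Then any outcome with $y_\omega\ge\tau_0$ suffices, and $t$ lacks one with probability at most $\exp(-\lambda)=1/k$. Otherwise, let $Y'$ be the largest $y$-value of a feasible set of bulk outcomes in $t$. We have $\E[Y']\ge\E[Y]/k\ge4k\tau_0$. By Lemma~\ref{lem:mom}(a) and Chebyshev's inequality, $Y'\ge\E[Y']/2\ge R/(4k)$ except with probability $1/k$.

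\medskip\noindent\emph{Step 4: The wage.}
Define the lump sum $C=(1-20\eps)M+k\delta R$ and the rates
\[
a_\omega=\begin{cases}(1-\eps)\bar z_\omega&\text{if $\omega$ is special and $\bar z_\omega\ge\delta$,}\\ 17\delta&\text{if $\omega$ is special and $\bar z_\omega<\delta$,}\\ 0&\text{if $\omega$ is bulk.}\end{cases}
\]
If $t$ is not good, let $v(t)=\ell(t)$. If $t$ is good, let $v_\omega(t)=\min\{\ell_\omega(t),a_\omega\}$ on special outcomes and $v_\omega(t)=\beta\ell_\omega(t)$ on bulk outcomes. Here $\beta$ is the largest number in $[0,1]$ with $\beta U(t)\le C$. By (b), $\beta\ge1-40\eps$ and $C-\beta U(t)\le2k\delta R$.

For special outcomes with $\bar z_\omega\ge\delta$, we always have $v_\omega\ge\min\{\ell_\omega,(1-\eps)\bar z_\omega\}$, and the probability in \eqref{eq:special} is $O(\eps)$. For all other outcomes, $v_\omega\ge(1-40\eps)\ell_\omega$. Averaging over $B$ and using \eqref{eq:z} proves (ii).

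For good $t$, let $u(t)$ be the following combination of feasible sets. Each special singleton in $t$ has coefficient $a_\omega-v_\omega(t)$, which is at most $17\delta$ by (a). The set from (c) has a coefficient, at most $10k^3\delta$, that makes its contribution to the $y$-value exactly $C-\beta U(t)$. The coefficients sum to at most $27k^3\delta\le\eps/k$, which proves (iii).

For every good $s$, the vector $w(s)$ is now $a|_s$ plus a nonnegative vector on $s$ of $y$-value exactly $C$. Hence $y(w(s)|_t)\le y(a|_t)+C=y(w(t))$ for good $t$, which is (iv).
\end{proof}

Types that are not good will imitate good types. This changes the distribution of reports, on which everyone else's wage depends. We stop the damage from spreading by rationing each good report.

\begin{lemma}[Rationing]\label{lem:ration}
Let $\mu$ be a full-support distribution on a finite set of types, and let $\G$ be a subset. Let $f(t,s)\ge0$ be defined for all $t$ and all $s\in\G$, with $f(t,t)\ge f(t,s)$ when $t\in\G$. Then there are a nonnegative matrix $\sigma(t,s)$, with columns in $\G$ and row sums at most $1-\eps$, and a set $\X\supseteq\G^c$ with $\mu(\X)\le\mu(\G^c)/\eps$, such that:
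\begin{enumerate}[label=\textup{(\roman*)}]
\item $\sum_t\mu(t)\sigma(t,s)\le\mu(s)$ for all $s\in\G$;
\item $\sum_s\sigma(t,s)f(t,s)\ge\sum_s\sigma(t',s)f(t,s)$ for all $t,t'$;
\item $\sigma(t,t)=1-\eps$ for all $t\notin\X$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\G$ is empty, let $\X$ contain all types. Otherwise, for a stochastic matrix $\gamma$ with columns in $\G$, define the load $L(s)=\sum_t\mu(t)\gamma(t,s)$ and the ration $\alpha(s)=\min\{1-\eps,\ \mu(s)/L(s)\}$. The ration is continuous in $\gamma$. Call $\gamma$ an equilibrium if each row $t$ is supported on maximizers of $\alpha(s)f(t,s)$, and $\gamma(t,t)=1$ for each $t\in\G$ with $f(t,t)=0$. By Kakutani's theorem, the equilibria form a nonempty compact set. Choose one that maximizes $\sum_{t\in\G}\gamma(t,t)$.

Call $s\in\G$ \emph{full} if $(1-\eps)L(s)\ge\mu(s)$, and let $\X$ consist of $\G^c$ and the full types. Suppose that $t\notin\X$ and $\gamma(t,s)>0$ for some $s\ne t$. Then $\alpha(s)f(t,s)\ge(1-\eps)f(t,t)>0$, which forces $\alpha(s)=1-\eps$ and $f(t,s)=f(t,t)$. Moving a little of row $t$ from $s$ to $t$ leaves all rations unchanged, which contradicts the choice of $\gamma$. So $\gamma(t,t)=1$ outside $\X$.

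All load on full types therefore comes from $\X$. This gives $\mu(\X)-\mu(\G^c)\le(1-\eps)\mu(\X)$, which is the claimed bound. Finally, take $\sigma(t,s)=\gamma(t,s)\alpha(s)$.
\end{proof}

\begin{definition}[Wage Mechanism]\label{def:wage}
Fix a deal. For each agent, apply Lemma~\ref{lem:wage}, and then Lemma~\ref{lem:ration} with his prior $\mu$ and $f(t,s)=y(w(s)|_t)$. Set $\sigma(t,s)=0$ for $s\notin\G$, and call the types in $\X$ \emph{exceptional}.
\begin{enumerate}
\item Independently, each agent receives a \emph{surrogate} type. If he reports $t$, then with probability $\sigma(t,s)$ he is \emph{served} with surrogate $s$. If he is not served, his surrogate is drawn with probabilities proportional to $\mu(s)-\sum_{t'}\mu(t')\sigma(t',s)$.
\item With probability $1-\eps$, apply the selection rule to the surrogates. For each served agent with surrogate $s$, keep each selected $\omega\in s$ with probability $v_\omega(s)/\pi_\omega(s)$.
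\item Otherwise, pick a uniformly random agent. If he is served with surrogate $s$, keep a random feasible subset of $s$ with marginals $(1-\eps)(k/\eps)u(s)$.
\item Accept the kept outcomes that were reported.
\end{enumerate}
\end{definition}

\begin{proposition}[Implementation for All but a Few Agents]\label{prop:wage}
The wage mechanism is truthful, and it gives each non-exceptional type $t$ an interim vector of at least $(1-\eps)^2v(t)$. The set $X$ of agents with exceptional types has $\E|X|\le\Lambda$, where $\Lambda=O(\lambda^3/\eps^6)$.
\end{proposition}

\begin{proof}
The surrogates of honest agents are independent and distributed as their priors. So the interim rule is $q_i(t)=(1-\eps)\sum_s\sigma(t,s)\,w(s)|_t$. By Lemma~\ref{lem:ration}(ii),
\[
y(q_i(t')|_t)\le(1-\eps)\sum_s\sigma(t',s)f(t,s)\le y(q_i(t)).
\]
The other claims follow from Lemma~\ref{lem:ration} and Lemma~\ref{lem:wage}(i).
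\end{proof}

For fixed $\eps$, only $O(\ln^3k)$ agents are exceptional in expectation. When outcomes are small, the principal can afford to lose them.

\begin{proposition}\label{prop:small}
Suppose that $\E[\opt]=1$. Let $S$ be the best feasible set of realized outcomes with $x_\omega\le\theta$. Then $\del\ge\E[x(S)]-O((\theta+1/k)^{1/8}\ln k)$.
\end{proposition}

\begin{proof}
Let $\eps=(\theta+1/k)^{1/8}\lambda$. We may assume that $\eps\le1/100$. Run the wage mechanism for $S$. By Lemma~\ref{lem:wage}(ii) and $v\le\pi$, the principal gets at least
\[
\E[x(S)]-O(\eps)-\E\sum_{i\in X}x(S\cap t_i).
\]
Lemma~\ref{lem:mom}(a) gives $\E[x(S)^2]\le2$. By Lemma~\ref{lem:few}, the last term is $O(\sqrt{\Lambda/k}+\theta(\Lambda\lambda+1))$. This is $O(\eps)$, because $\Lambda(\theta+1/k)=O(\eps^2/\lambda^5)$.
\end{proof}

\begin{theorem}[Small-Outcome Lower Bound]\label{thm:small}
Every dealt instance, under any downward-closed constraint, satisfies
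\[
\del\ge\Big(1-O\big((\theta+1/k)^{1/8}\ln k\big)\Big)\E[\opt],\qquad\text{where }\theta=\frac{\E[\max_{\omega\in V}x_\omega]}{\E[\opt]}.
\]
\end{theorem}

\begin{proof}
Normalize $\E[\opt]=1$ and apply Proposition~\ref{prop:small} with threshold $2\theta$. By Lemma~\ref{lem:mom}(b), ignoring the outcomes above it costs at most $2\theta$.
\end{proof}

Nothing similar holds for mechanisms that ask each agent for a single proposal.

\begin{example}
Take $n$ blocks of size $k$. With probability $k^{-2}$, an element yields its own item with $x=y=1$, and otherwise it is void. A feasible set must lie within one block. As $n\to\infty$, we have $\E[\opt]\to k$ and $\theta\to1/k$, so Theorem~\ref{thm:small} gives utility $(1-o(1))k$. Now suppose that each agent submits just one feasible set, and only submitted outcomes can be accepted. Any two agents submit genuine outcomes from the same block with probability at most $k^{-2}$. The principal's expected utility is then at most $2$.
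\end{example}

\section{Large Outcomes}

When outcomes are large, the exceptional agents may hold most of the value. On the other hand, only a few large outcomes need to be selected. In a \emph{priority rule of size $r$}, we fix an ordered list of feasible sets of size at most $r$, including the empty set, and select the first one contained in $V$. Selecting the best set of at most $r$ outcomes is such a rule.

\begin{lemma}[Priority Rules]\label{lem:priority}
Let $S$ be a priority rule of size $r$, and let $\phi_T=\Pr[S=T\mid T\subseteq V]$. Then $\E[\ln(1/\phi_S)]\le2r$.
\end{lemma}

\begin{proof}
Consider only sets $T$ with $\Pr[S=T]>0$, and let $E_T$ be the set of elements that $T$ uses. Let $B$ contain each element independently with probability $1/2$. Call $T$ a \emph{candidate} if it is the first listed set contained in $T\cup V_{B\setminus E_T}$, and let $\psi_T$ be the probability of this event. The event is independent of $T\subseteq V_B$, and at most one candidate is contained in $V_B$. Hence $\sum_T2^{-r}\Pr[T\subseteq V]\,\psi_T\le1$, that is, $\E[\psi_S/\phi_S]\le2^r$.

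Now condition on $T\subseteq V$ and let $F=\mathbf 1[S=T]$. The variable $F_B$ has mean $\phi_T$ and vanishes unless $T$ is a candidate. Jensen's inequality and Lemma~\ref{lem:ent} give
\[
\phi_T\ln(1/\psi_T)\le\E[F_B\ln(F_B/\phi_T)]\le\tfrac12\phi_T\ln(1/\phi_T).
\]
So $\psi_T\ge\phi_T^{1/2}$, and $\E[\phi_S^{-1/2}]\le2^r$. Jensen's inequality finishes the proof.
\end{proof}

It follows that an agent's other elements tell him little about which set is selected.

\begin{lemma}\label{lem:local}
Let $S$ be a priority rule of size $r\le k$. For each $T$ with $\Pr[S=T]>0$, let $J(T)$ be a set of at most $d$ elements whose outcomes are constant on the event $T\subseteq V$. Let $A(e)$ be the set of elements held by the owner of $e$. Then
\[
\sum_T\sum_{e\in J(T)}\E\big|\Pr[S=T\mid V_{A(e)}]-\Pr[S=T\mid V_e]\big|\le5d\sqrt{r/k}.
\]
\end{lemma}

\begin{proof}
Fix $T$ and $e$. The set $A=A(e)\setminus\{e\}$ contains each element with probability at most $1/k$. It meets $E_T$ with probability at most $r/k$, and such deals contribute at most $(2r/k)\Pr[S=T]$.

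For other deals, the absolute difference equals $\Pr[T\subseteq V\mid V_e]\cdot|F_A-\phi_T|$, where $F=\mathbf 1[S=T]$ and $F_A$ is computed given $T\subseteq V$. For each such deal the two factors are independent. By Lemma~\ref{lem:ent}, these deals contribute at most $2\Pr[S=T]\sqrt{\ln(1/\phi_T)/k}$. Summing and applying Lemma~\ref{lem:priority} gives the bound $d(2r/k+2\sqrt{2r/k})\le5d\sqrt{r/k}$.
\end{proof}

We would like to accept every reported outcome $\omega$ with probability exactly $\bar\pi_\omega$, which is truthful. A priority rule falls short of this by $\Delta(t)=\sum_{\omega\in t}(\bar\pi_\omega-\pi_\omega(t))^+$, and
\begin{equation}\label{eq:Delta}
\sum_i\E[\Delta(t_i)]\le5r\sqrt{r/k},\qquad \E[\Delta(t_i)\mid\omega\in t_i]\le\frac2{\sqrt k}+\frac rk .
\end{equation}
The first bound is Lemma~\ref{lem:local} with $J(T)=E_T$. In the second, the term of $\omega$ is at most $2/\sqrt k$ by Lemma~\ref{lem:ent}, and the other terms total at most $\E|S|/k$. The next lemma repairs a shortfall whose total over all agents is small.

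\begin{lemma}[Repair]\label{lem:repair}
Fix a deal and $0<\eps\le1/2$. Let the vectors $q_i(t)$ be truthful and vanish on void outcomes. Let $q'_i$ be the interim rule of any direct mechanism, and put
\[
d_i(t)=\sum_\omega\big(q_i(t)_\omega-q'_i(t)_\omega\big)^+,\qquad \zeta=\sum_i\E[d_i(t_i)].
\]
Then some truthful mechanism gives every type with $d_i(t)\le\eps$ the interim vector $c\,q_i(t)$, where $c\ge\max\{0,\,1-2\eps-2\zeta/\eps\}$.
\end{lemma}

\begin{proof}
If $\zeta>\eps/2$, reject everything. Otherwise, by randomly discarding accepted outcomes, assume that $q'_i\le q_i$. Call a type an \emph{outlier} if $d_i(t)>\eps$. If $o_i$ is the probability that $t_i$ is an outlier, then $\sum_io_i\le\zeta/\eps\le1/2$.

We first build an auxiliary mechanism. With probability $1-2\eps$, it runs the given one. Otherwise, each agent with a non-outlier report $t$ is marked independently with probability $d_i(t)/\eps$. Let $g_i\ge1/2$ be the probability that no agent other than $i$ is marked when those agents are honest. If only $i$ is marked, then with probability $(1-2\eps)/(2g_i)$ accept one outcome, drawn in proportion to $q_i(t)-q'_i(t)$. Every non-outlier report $t$ now has interim vector exactly $(1-2\eps)q_i(t)$.

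The final mechanism has three cases.
\begin{enumerate}
\item If no report is an outlier, replace each agent $j$'s report, independently with probability $o_j$, by a sample from his prior conditioned on being an outlier. Run the auxiliary mechanism, and discard the outcomes of replaced agents.
\item If only agent $i$ reports an outlier $t$, choose a non-outlier $s$ that maximizes $y(q_i(s)|_t)$. Run the auxiliary mechanism on $s$ and fresh samples for the other agents. With probability $1-o_i$, accept the chosen outcomes that lie in $t$.
\item Otherwise, accept nothing.
\end{enumerate}
In the first case, the inputs for honest agents have their prior distributions. Put $c=(1-2\eps)\prod_j(1-o_j)$. A non-outlier report $t$ receives $c\,q_i(t)$, and an outlier report $t$ receives $c\,q_i(s)|_t$ for its chosen $s$. So every report yields at most $c\,q_i(s)$ for some non-outlier $s$. Honesty yields the best utility among these vectors, by \eqref{eq:ic} or by the choice of $s$.
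\end{proof}

\begin{proposition}\label{prop:large}
If $\E[\opt]=1$ and $S$ is a priority rule of size $r\ge1$, then $\del\ge\E[x(S)]-O((r^3/k)^{1/4})$.
\end{proposition}

\begin{proof}
Let $\eps=(r^3/k)^{1/4}$, which we may assume is at most $1/2$. Apply Lemma~\ref{lem:repair} with $q_i(t)=\bar\pi|_t$ and $q'_i=\pi$, so that $d_i=\Delta$. For every deal, $\sum_i\E[x(q_i(t_i))]=\E[x(S)]\le1$. By \eqref{eq:Delta}, the average of $\zeta$ over deals is at most $5\eps^2$, so the factor $c$ costs $O(\eps)$. Also by \eqref{eq:Delta}, the owner of any given outcome is an outlier with probability at most $3\eps$. This costs another $O(\eps)$.
\end{proof}

\begin{lemma}\label{lem:trunc}
Suppose that $\E[\opt]=1$, and let $S$ be the best feasible set of realized outcomes with $x_\omega>\theta$. The best such set of size at most $r$ has expected value at least $\E[x(S)]-7/(\theta r)$.
\end{lemma}

\begin{proof}
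There is a loss only if $|S|>r$. In that case $\theta r\,x(S)\le\sum x_\omega x_{\omega'}$, where the sum is over ordered pairs of distinct outcomes in $S$. By Lemma~\ref{lem:mom}(a), pairs with both values at most $2$ contribute at most $3$ to the expectation of this sum. The optimum without element $e$ is independent of $V_e$ and has mean at most $1$. So by Lemma~\ref{lem:mom}(b), the remaining pairs contribute at most $4$.
\end{proof}

\begin{theorem}[General Lower Bound]\label{thm:half}
Every dealt instance, under any downward-closed constraint, satisfies $\del\ge\big(\tfrac12-O(k^{-1/80}\ln k)\big)\E[\opt]$.
\end{theorem}

\begin{proof}
Normalize $\E[\opt]=1$, and take $\theta=k^{-1/10}$ and $r=\lceil k^{1/5}\rceil$. Either the outcomes with $x_\omega\le\theta$ or those with $x_\omega>\theta$ have expected optimum at least $1/2$. In the first case use Proposition~\ref{prop:small}. In the second use Lemma~\ref{lem:trunc} and Proposition~\ref{prop:large}.
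\end{proof}

\section{Extendible Constraints}

The principal need not choose between large and small outcomes if each large one displaces only a few others.

\begin{definition}[Extendible Constraint \cite{Mes06}]
For an integer $p\ge1$, a constraint $\F$ is \emph{$p$-extendible} if the following holds. Whenever $K\subseteq L\in\F$, $f\notin L$ and $K\cup\{f\}\in\F$, there is a set $Z\subseteq L\setminus K$ with $|Z|\le p$ and $(L\setminus Z)\cup\{f\}\in\F$.
\end{definition}

\begin{theorem}[Extendible Lower Bound]\label{thm:ext}
Every dealt instance with a $p$-extendible constraint satisfies
\[
\del\ge\Big(1-O\Big(\frac{\ln(p\ln k)}{\ln k}\Big)\Big)\E[\opt].
\]
\end{theorem}

\begin{proof}
We pay wages for the small outcomes and fixed rates for the large ones, and then repair their interaction. We may assume that $p\le k^{1/100}$. Set
\[
\eps=1/\lambda,\qquad \kappa=p\lambda^{15},\qquad r=\lceil k^{1/5}\rceil,
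\]
so that $\Lambda=O(\lambda^9)$ in Proposition~\ref{prop:wage}.

We may also assume that every element is void with probability at least $\eps$. Indeed, the principal can replace each reported outcome by a new void outcome, independently with probability $\eps$, and run a truthful mechanism for the resulting instance. Condition \eqref{eq:ic} holds for each fixed set of voided elements, and $\E[\opt]$ falls by at most an $\eps$ fraction. After this change, normalize $\E[\opt]=1$.

\medskip\noindent\emph{Step 1: Separating the scales.}
Consider the disjoint intervals $(\theta/\kappa,\theta]$ for $\theta\in\{1,\kappa^{-1},\kappa^{-2},\dots\}$ with $\theta\ge k^{-1/10}$. For one of them, outcomes with values in the interval contribute at most $10\ln\kappa/\lambda$ to $\E[\opt]$. Fix this $\theta$. Call an outcome \emph{large} if $x_\omega>\theta$, and \emph{small} if it is not void and $x_\omega\le\theta/\kappa$.

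Let $S_1$ be the priority rule that selects the best feasible set of at most $r$ large outcomes. Below, $\pi$, $\bar\pi$ and $\Delta$ refer to $S_1$. Put $g_e=\E[(1+x_{V_e})\bar\pi_{V_e}]$, so that $\sum_eg_e=\E|S_1|+\E[x(S_1)]\le2/\theta$.

Form $E'\subseteq E$ by two deletions. First, pad each block to size $k$ with dummies, and delete the $\lceil\eps k\rceil$ members that contribute least to the expected optimum over small outcomes. Second, delete the at most $2\lambda^{14}/\theta$ elements with $g_e>\lambda^{-14}$. Each deletion lowers that expected optimum by at most $2\eps$. Let $S_2$ be the best feasible set of small outcomes of $E'$, with ties broken in a fixed order.

Insert the outcomes of $S_1$ into $S_2$ one at a time. Each insertion removes at most $p$ outcomes of $S_2$, by extendibility or by a swap if its item is already in use. So there is a set $Z=Z(S_1,S_2)\subseteq S_2$ with $|Z|\le p|S_1|$ such that $S_1\cup(S_2\setminus Z)$ is feasible. We have $\E[x(Z)]\le p/\kappa$. With Lemma~\ref{lem:trunc}, this gives
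\begin{equation}\label{eq:bench}
\E[x(S_1)]+\E[x(S_2\setminus Z)]\ge1-O(\ln\kappa/\lambda).
\end{equation}

\medskip\noindent\emph{Step 2: The target.}
The \emph{coarse instance} has pool $E'$, and merges all non-small outcomes of each element into one void outcome. Write $\hat V$ and $\hat t$ for the coarse versions of $V$ and $t$. Note that $\hat V$ determines $S_2$. Consider the coarse selection rule that samples $V$ given $\hat V$ and selects $S_2\setminus Z$. Let $\hat q_i$, $v$ and $X$ come from its wage mechanism. Our target is
\[
q_i(t)=\hat q_i(\hat t)+(1-\eps)^2\,\bar\pi|_t ,
\]
which is truthful because both summands are.

We claim that exceptional agents rarely hold selected large outcomes:
\begin{equation}\label{eq:Gamma}
\Gamma:=\E\sum_{i\in X}\sum_{\omega\in t_i}(1+x_\omega)\bar\pi_\omega=O(\eps^2).
\end{equation}
The set $X$ is determined by $\hat V$ and the deal of $E'$. For $e\in E'$, the coarse void outcome has probability at least $\eps$. So, given $\hat V$ and the deal, $(1+x_{V_e})\bar\pi_{V_e}$ has mean at most $g_e/\eps\le\lambda^{-13}$. These bounds sum to at most $2\lambda k^{1/10}$, and Lemma~\ref{lem:few} shows that $E'$ contributes $O(\lambda^{-3})$ to $\Gamma$. For $e\notin E'$, condition on $V$ and the deal of $E'$. The owner of $e$ is then uniform among at least $\eps k$ agents, so $e$ contributes at most $g_e\Lambda/(\eps k)$. Summing proves \eqref{eq:Gamma}.

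\medskip\noindent\emph{Step 3: Nearly meeting the target.}
Run the coarse wage mechanism on the coarsened reports, with two changes to its second step. When the rule samples $V$, use the full report of each served non-exceptional agent. For every other agent, sample a full type from his prior given his surrogate, as before. Also accept the outcomes of $S_1$ that belong to served non-exceptional agents.

The accepted set is feasible. A served non-exceptional agent has surrogate $\hat t$, and this status depends only on $\hat t$ and independent coins. So the full types used for honest agents are still independent and distributed as their priors.

Let $d_i(t)$ be the shortfall of this mechanism from the target, as in Lemma~\ref{lem:repair}. An exceptional type receives exactly $\hat q_i(\hat t)$, so $d_i(t)\le\sum_{\omega\in t}\bar\pi_\omega$. A non-exceptional type receives each large $\omega$ with probability $(1-\eps)^2\pi_\omega(t)$. For his small outcomes, the only change is that $\Pr[\omega\in S_2\setminus Z\mid t]$ replaces $\Pr[\omega\in S_2\setminus Z\mid\hat t]$ as the chance of selection. Since $\Pr[\omega\in S_2\mid t]=\Pr[\omega\in S_2\mid\hat t]$, such a type has $d_i(t)\le\Delta(t)+\Delta'(t)$, where
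\[
\Delta'(t)=\sum_{\omega\in t}\big(\Pr[\omega\in Z\mid t]-\Pr[\omega\in Z\mid\hat t]\big)^+ .
\]

By independence, each difference here is the conditional expectation, given $t$, of $\Pr[\omega\in Z\mid t,\hat V]-\Pr[\omega\in Z\mid\hat V]$. Given $\hat V$, the elements are still independent, $S_2$ is fixed, and its elements have constant outcomes. Apply Jensen's inequality, and then Lemma~\ref{lem:local} given $\hat V$, with $J(T)$ the elements of $Z(T,S_2)$. This yields the first of the bounds
\begin{equation}\label{eq:Delta2}
\sum_i\E[\Delta'(t_i)]\le5pr\sqrt{r/k},\qquad \E[\Delta'(t_i)\mid\omega\in t_i]\le\frac{pr}k\quad\text{for large $\omega$}.
\end{equation}
The second holds because $|Z|\le pr$, and each member of $Z$ shares an owner with $\omega$ with probability at most $1/k$. By \eqref{eq:Delta}, \eqref{eq:Gamma} and \eqref{eq:Delta2}, the total shortfall $\zeta$ has average $O(\eps^2)$ over deals.

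\medskip\noindent\emph{Step 4: The principal's utility.}
Apply Lemma~\ref{lem:repair} for each deal. Let $X'$ be the set of agents with $d_i(t_i)>\eps$, so that $\E|X'|=O(\eps)$. Each agent outside $X\cup X'$ receives at least $c(1-\eps)^2\big(v(\hat t_i)+\bar\pi|_{t_i}\big)$. Summed over all agents, the vectors $v(\hat t_i)+\bar\pi|_{t_i}$ have expected $x$-value at most $2$ for every deal, so the factor $c(1-\eps)^2$ costs $O(\eps)$. By Lemma~\ref{lem:wage}(ii), their value averaged over deals is at least the left side of \eqref{eq:bench} minus $O(\eps)$.

It remains to subtract the agents in $X\cup X'$. The large outcomes of $X$ account for at most $\Gamma$. By \eqref{eq:Delta}, \eqref{eq:Delta2} and Markov's inequality, those of $X'\setminus X$ account for at most $(2/\sqrt k+(p+1)r/k)/\eps$. For small outcomes, $v_\omega(\hat t_i)\le\Pr[\omega\in S_2\mid t_i]$, so Lemmas~\ref{lem:mom}(a) and~\ref{lem:few} bound the loss by $O(\sqrt{\lambda^9/k}+\lambda^{10}/\kappa)$. All three amounts are $O(\eps)$. The theorem now follows from \eqref{eq:bench}.
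\end{proof}

We now turn to the obstruction. The \emph{star} with $m$ leaves has one further item, the center. Its feasible sets are the sets of leaves, and the center alone. This is a knapsack constraint in which the center has size $1$ and each leaf has size $1/m$.

\begin{theorem}[Star Upper Bound]\label{thm:upper}
For every $k$, the delegation gap of the class of stars is at most $1/2$. This holds already for shuffled instances, and already for agent-symmetric instances.
\end{theorem}

\begin{proof}
Let $\xi>0$ be small and let $n$ be a multiple of $k$. There are $n$ \emph{safe} elements, each naming a uniformly random leaf with $x=1/n$ and $y=1$. There are $n$ \emph{risky} elements. Each names the center with probability $\xi/n$, with $x=1/\xi$ and $y=\xi$, and is otherwise void. Either shuffle the elements, or give each agent $n/k$ of each kind. With enough leaves, the safe elements name distinct items with probability close to $1$, and $\E[\opt]\ge2-2\xi$.

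Fix a mechanism and an equilibrium. Condition on the set of elements held by one agent, and suppose that $n_1$ are safe and $n_2$ are risky. Let $\varphi n_1$ be his expected utility given that all his risky elements are void, where $\varphi\in[0,1]$ and $\varphi=0$ if $n_1=0$.

Now suppose that one given risky element of his names the center, and the others are void. Let $\alpha$ be the probability that this outcome is successfully accepted. He could act as though it were void and still get $\varphi n_1$. The center excludes all leaves, so $\varphi n_1\le(1-\alpha)n_1+\xi$. Hence $\alpha\le1-\varphi+\xi$, which also holds trivially if $n_1=0$.

Any set of risky elements contains a non-void one with probability at most $\xi$. The principal's expected utility from this agent is therefore at most
\[
\frac{n_1}{n}(\varphi+\xi)+\frac{n_2}{n}(1-\varphi+2\xi)\le(1+3\xi)\frac{\max\{n_1,n_2\}}{n}.
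\]
The sum of $\E[\max\{n_1,n_2\}]/n$ over agents is $1$ in the agent-symmetric case. In the shuffled case it tends to $1$ as $n\to\infty$. Letting $\xi\to0$ completes the proof.
\end{proof}

A \emph{minor} of $\F$ is a constraint $\{T\subseteq N:K\cup T\in\F\}$, where $K\in\F$ and $N$ is a set of items disjoint from $K$. A class is \emph{minor-closed} if it contains the minors of its members.

\begin{theorem}[Dichotomy]\label{thm:main}
Let $\mathcal C$ be a minor-closed class of downward-closed constraints, some member of which has a nonempty feasible set. As $k\to\infty$, the delegation gap of $\mathcal C$ tends to $1$ if there is a $p$ such that all its members are $p$-extendible, and it tends to $1/2$ otherwise. The same holds if only shuffled instances, or only agent-symmetric instances, are allowed.
\end{theorem}

\begin{proof}
The first case is Theorem~\ref{thm:ext}. In the second case, for each $p$ take $\F\in\mathcal C$ and $K,L,f$ that violate $p$-extendibility. Choose a smallest $Z\subseteq L\setminus K$ with $(L\setminus Z)\cup\{f\}\in\F$. One exists because $K\cup\{f\}\in\F$, and $|Z|>p$. Consider the minor $\{T\subseteq Z\cup\{f\}:(L\setminus Z)\cup T\in\F\}$. It contains $Z$ and $\{f\}$, and by minimality it contains no pair $\{f,z\}$. It is therefore a star with more than $p$ leaves. So $\mathcal C$ contains all stars up to relabeling, and Theorems~\ref{thm:half} and~\ref{thm:upper} give the limit $1/2$.
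\end{proof}

\section{Conclusion and Open Questions}

Within minor-closed classes, large stars are the only obstacle to efficient delegation to many symmetric agents, and they cost exactly a factor of two in the limit. Several questions remain.
\begin{enumerate}
\item What are the true rates of convergence? In particular, is the loss for matchings polynomially small in $k$?
\item Can the bound of Theorem~\ref{thm:small} be replaced by one that vanishes whenever $\theta\to0$ and $k\to\infty$, at any relative speed?
\item What are the limits for deterministic mechanisms, for dominant-strategy mechanisms, or for mechanisms that ignore the agents' utilities?
\item Can wage mechanisms be computed efficiently, or adapted to agents who pay to probe their elements?
\end{enumerate}

\appendix
\section{Appendix}

\subsection{Proofs of the Inequalities}

\begin{proof}[Proof of Lemma~\ref{lem:ent}]
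Let $P$ be the law of $V$, and let $Q$ have density $F/m$ with respect to $P$. Order the indices, and let $\eta_e=\E_Q\big[\KL\big(Q(V_e\mid V_{<e})\,\|\,P(V_e)\big)\big]\ge0$. By the chain rule, $\sum_e\eta_e=\KL(Q\|P)$. For a fixed set $A$, the chain rule and convexity give $\KL(Q_A\|P_A)\le\sum_{e\in A}\eta_e$. Averaging over $A$,
\[
\E[D(F_A,m)]=m\,\E[\KL(Q_A\|P_A)]\le\rho m\KL(Q\|P).
\]
By Jensen's inequality, $\KL(Q\|P)=\E_Q[\ln(F/m)]\le H$. This proves the first bound.

Next, $D(a,b)\ge(\sqrt a-\sqrt b)^2$. The second bound follows from Cauchy--Schwarz and $\E[(\sqrt{F_A}+\sqrt m)^2]\le4m$. The third follows from Markov's inequality, since $|F_A-m|>\eps m$ implies $(\sqrt{F_A}-\sqrt m)^2\ge\eps^2m/9$. Finally, $F\le b$ gives $\E[F^2]\le bm$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
(a) Let $Y_j$ be the optimum without source $j$. By downward closure, $0\le Y-Y_j\le b$ and $\sum_j(Y-Y_j)\le Y$. The Efron--Stein inequality \cite[Chapter 3]{BLM13} states that $\Var Y\le\sum_j\E[(Y-Y_j)^2]$ whenever each $Y_j$ does not depend on source $j$. This sum is at most $b\,\E[Y]$.

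(b) By Markov's inequality, with probability at least $1/2$ no element other than $e$ has value above $b$. This event is independent of $V_e$. Hence $m\ge\frac12\sum_e\E\big[x_{V_e}\mathbf 1[x_{V_e}>b]\big]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Assume that $b>0$, and let $W_i$ be the weight held by agent $i$. Given the weights, $W_i$ is a sum of independent terms in $[0,b]$ and has mean $W/k$. Since $\exp(a)\le1+2a$ on $[0,1]$, the variable $\xi_i=(W_i-2W/k)/b$ satisfies $\E[\exp(\xi_i)]\le1$. Using $\xi_i\le\lambda+\exp(\xi_i)/k$, we get
\[
\sum_{i\in X}W_i\le\frac{2W|X|}{k}+b\lambda|X|+\frac bk\sum_{i=1}^k\exp(\xi_i).
\]
Take expectations, and bound the first term by Cauchy--Schwarz and $\E[(|X|/k)^2]\le\Lambda/k$.
\end{proof}

\end{document}
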